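# A Dimension-Free Converse to the Circle Criterion, up to Added Damping, for Lipschitz Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many stability certificates for recurrent neural networks (RNNs) rest on the circle criterion, which is only a sufficient condition. We prove a converse for continuous-time units made of a linear term and one layer of elementwise nonlinearities. Assume that the gradients stay bounded under every time-varying pattern of activation slopes. When the input matrix has full row rank, this means that they stay bounded uniformly over all inputs. Then there are coordinates in which the unit satisfies the circle criterion once a symmetric damping term is added. The total damping, which is minus the trace of the mid-slope Jacobian, grows by a factor of at most 16, whatever the width and the weights. No width-independent bound holds if one shrinks the range of slopes instead.

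Under the same assumption, we deduce a Bode-type integral bound on the loop gain. We also show that a unit whose gradients all decay slowly is close to a skew-symmetric linear system, in suitable coordinates and in normalized nuclear norm. Finally, for any fixed nonlinear weights, we determine within a factor of 8 the smallest worst-case spread of gradient growth rates that a linear term can achieve. The main proof averages a Lyapunov inequality over a log-concave measure chosen by a fixed point argument.

## 1 Introduction

A recurrent network can learn long-range dependencies only if its gradients neither explode nor vanish too quickly (Bengio et al., 1994). A successful response has been to build gradient control into the hidden-to-hidden matrices (Arjovsky et al., 2016; Chang et al., 2019). The Lipschitz RNN of Erichson et al. (2021) does this in two steps. It certifies stability with the circle criterion, and it slows the decay of gradients by keeping its matrices close to skew-symmetric.

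Both steps are sufficient conditions, so one would like to know what they exclude. The circle criterion uses a quadratic Lyapunov function, whereas a stable system may admit only non-quadratic ones. Approximating a general norm by a Euclidean norm can lose a factor that grows with the dimension. Wide networks might therefore combine strong nonlinear feedback, stability and long memory in ways that no quadratic certificate comes close to.

In this work, we show that they cannot, provided that stability is required for all inputs and forgetting is summed over all directions. We study units of the form

$$
\dot h = Ah + B\tanh(Wh+Ux+b), \tag{1}
$$

with hidden state $h\in\mathbb R^N$, input $x(t)\in\mathbb R^p$, and $m$ neurons. Here $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times m}$, $W\in\mathbb R^{m\times N}$ and $U\in\mathbb R^{m\times p}$. The Lipschitz RNN is the case $B=I$. The form (1) also covers antisymmetric RNNs and coupled oscillator RNNs (Rusch & Mishra, 2021).

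Our results concern the worst case over time-varying activation slopes. This is the worst case over inputs when $U$ has full row rank. It is also what any gradient guarantee that ignores $U$ and $b$ has to cover.

Our contributions are as follows.

- First, in Section 3, we prove a *converse to the circle criterion* (Theorem 1). A unit with uniformly bounded gradients satisfies the criterion after a symmetric damping term is added in suitable coordinates, at the price of a factor of at most 16 in total damping. This yields a *Bode-type inequality* for all such units (Theorem 2).

- Next, in Section 4, we show that the *symmetric-skew form is necessary* for bounded and slowly decaying gradients, up to a change of coordinates and low-rank terms (Corollary 1). We also determine the *smallest spread of gradient growth rates* over all linear terms, within a factor of 8 (Theorem 3).

- Finally, in Section 5, we transfer the converse to the forward Euler unit. We also bound the number of *linear recurrent layers* needed to approximate a unit with uniformly bounded gradients (Corollary 2).

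## 2 Related Work

**Stability certificates for RNNs.** Norm conditions for stable RNNs were studied by Miller & Hardt (2019) and Erichson et al. (2021). Larger certified classes come from linear matrix inequalities (Revay et al., 2024; Kozachkov et al., 2022) and from non-Euclidean norms (Davydov et al., 2021). Centorrino et al. (2023) obtain optimal Euclidean rates for almost all symmetric weights with a scalar leak. Gokhale et al. (2026) give conditions that are sharp among S-lemma certificates with incremental multipliers. Our question is how such certificates compare with stability itself, for arbitrary weights.

**Converse theorems.** A linear system that is stable under arbitrary switching has a convex Lyapunov function (Molchanov & Pyatnitskiy, 1989). For general discrete-time systems, restricting to quadratic functions can lose a factor of order $\sqrt N$ (Ando & Shih, 1998; Blondel et al., 2005). The scaled small-gain condition is necessary when the uncertainty ranges over time-varying operators *with memory* (Megretski & Treil, 1993; Shamma, 1994). Activation slopes are memoryless, and Proposition 1 shows that this matters. The matrix cube theorem of Ben-Tal & Nemirovski (2002) has a dimension-free constant, but it starts from a system that already has a quadratic Lyapunov function.

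On the qualitative side, Protasov & Voynov (2017) show that irreducible semigroups of invertible matrices with constant spectral radius are orthogonal in some basis. To our knowledge, Theorem 1 is the first dimension-free comparison between the circle criterion and true stability under memoryless time-varying gains.

**Memory and feedback limits.** A trade-off between memory and nonlinearity appears in the capacity theory of Dambre et al. (2012). Integral constraints on feedback loops are classical (Freudenberg & Looze, 1985), as is the evaluation of log-determinant integrals by Hamiltonian and Riccati methods (Mustafa & Glover, 1990). The construction in Theorem 3(b) uses the idea of stabilization by fast rotation (Crauel et al., 2007).

**Positions of convex bodies.** Using a covariance matrix to attach a Euclidean structure to a norm is standard (Milman & Pajor, 1989; Matveev & Troyanov, 2012). Bobkov (2011) studies a position in which a Gaussian measure restricted to a convex body is isotropic. We use a related position, in which the Gaussian weight depends on the linear term of the dynamics.

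## 3 Converse Stability Analysis of Lipschitz Recurrent Units

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $X^{\rm sym}=\frac12(X+X^T)$. The positive and negative parts of a symmetric matrix are $X_+,X_-\succeq0$, so that $X=X_+-X_-$.

Let $B_i$ be the $i$-th column of $B$, and let $W_i^T$ be the $i$-th row of $W$. A neuron with $B_i=0$ or $W_i=0$ has no effect on gradients, and we assume that there are none.

The gradient $\partial h(t)/\partial h(0)$ solves

$$
\dot\Phi=(A+BD(t)W)\,\Phi,\qquad \Phi(0)=I, \tag{2}
$$

where the diagonal matrix $D(t)$ holds the slopes of the neurons. A *slope pattern* is any measurable diagonal $D(t)$ with entries in $[0,1]$. We denote the corresponding solution of (2) by $\Phi_D$.

**Definition 1.** The unit (1) is *gradient stable*, with constant $L$, if $\|\Phi_D(t)\|\le L$ for every slope pattern $D$ and every $t\ge0$.

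**Lemma 1.** *Suppose that $U$ has full row rank, and fix $h(0)$ and $t$. The gradients $\partial h(t)/\partial h(0)$ produced by piecewise continuous inputs are dense in $\{\Phi_D(t)\}_D$.*

We measure forgetting through the mid-slope Jacobian and its trace,

$$
F=A+\tfrac12BW,\qquad \delta=-\operatorname{tr}F .
$$

We call $\delta$ the *total damping*. It is the sum of the decay rates of the $N$ modes of $F$, and it is nonnegative for a gradient stable unit.

A *choice of coordinates* is an invertible matrix $T$ together with a positive diagonal matrix $\Lambda$. It defines

$$
\hat A=TAT^{-1},\quad \hat F=TFT^{-1},\quad \hat B=TB\Lambda^{-1},\quad \hat W=\Lambda WT^{-1},\quad R=\tfrac14\big(\hat B\hat B^T+\hat W^T\hat W\big).
$$

In these coordinates the matrix in (2) becomes $\hat F+\hat B(D-\frac12I)\hat W$. The quadratic form of the second term is at most $z^TRz$ in absolute value.

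**Definition 2.** The unit satisfies the *circle criterion* if, for some choice of coordinates,

$$
\hat F^{\rm sym}+R\preceq0. \tag{3}
$$

Under (3), the norm $|Th|$ does not increase along solutions of (2), so the unit is gradient stable. This is the state-space form of the criterion, with diagonal multipliers. The Kalman–Yakubovich–Popov lemma links its strict version to the usual frequency-domain test (Khalil, 2002). Condition (a) in Theorem 1 of Erichson et al. (2021), namely $A^{\rm sym}\prec-\|W\|I$, implies (3) with $T=I$ and $\Lambda=\|W\|^{-1/2}I$.

Our main result goes in the other direction.

**Theorem 1.** *Suppose that the unit (1) is gradient stable with constant $L$. Then there are coordinates with $\|T\|\,\|T^{-1}\|\le2L(N+1)$ and $\|\hat B\|_F=\|\hat W\|_F$ such that*

$$
\operatorname{tr}\,(\hat F^{\rm sym})_-+\operatorname{tr}R\ \le\ 16\,\delta . \tag{4}
$$

*Consequently, there is a symmetric matrix $S\succeq0$ with $\operatorname{tr}S\le15\,\delta$ such that (3) holds, in the same coordinates, when $\hat A$ is replaced by $\hat A-S$.*

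The correction $S$ leaves the neurons and the skew-symmetric part of $\hat A$ unchanged. Its trace bound does not involve $N$, $m$, $L$ or the oscillation frequencies of $A$. This matters for long-memory units, where $\delta$ can be far smaller than $\|A\|$.

The proof is in Appendix A.1. Gradient stability provides a norm $V$ that does not increase along solutions of (2). We integrate its Lyapunov inequality against a density proportional to $\exp(-V(h)-\frac12h^TQh)$, in coordinates where this density has identity covariance. After integration by parts, each neuron contributes a fixed fraction of its size. A fixed point argument selects $Q$ so that the linear term contributes $-\delta$ plus a fixed fraction of $\operatorname{tr}(\hat F^{\rm sym})_-$.

One might prefer to keep $F$ and certify a constant fraction $r$ of the slope interval. For slopes in $[\frac{1-r}2,\frac{1+r}2]$, the criterion reads $\hat F^{\rm sym}+rR\preceq0$. No converse of that kind exists.

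**Proposition 1.** *For every $N\ge3$, there is a gradient stable unit with $B=I$ such that, in any coordinates, $\hat F^{\rm sym}+rR\preceq0$ implies $r\le2\tan(\pi/N)$.*

Theorem 1 also has a frequency-domain consequence. Let $G(s)=W(sI-A)^{-1}B$ be the transfer function of the loop, and put $G_\Lambda=\Lambda G\Lambda^{-1}$.

**Theorem 2.** *If the unit (1) is gradient stable, then there is a positive diagonal matrix $\Lambda$ such that*

$$
\frac1{2\pi}\int_{-\infty}^{\infty}\log\det\big(I+G_\Lambda(i\omega)^*G_\Lambda(i\omega)\big)\,d\omega\ \le\ 48\,\delta. \tag{5}
$$

The small-gain test asks that all singular values of $G_\Lambda(i\omega)$ be less than one. By (5), a gradient stable unit can fail this test only on a set of frequencies of total length at most $96\pi\delta/\log2$. This remains true when each frequency is counted once for every offending singular value.

The order of (5) is correct at every width. For $A=-I$ and $B=W=I$, the left side equals $(\sqrt2-1)N$, while $\delta=N/2$.

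## 4 Necessity of Symmetric-Skew Hidden-to-Hidden Matrices

We now turn to vanishing gradients. The extreme growth rates of (2) are

$$
\lambda_+=\lim_{t\to\infty}\frac1t\log\sup_D\|\Phi_D(t)\|,\qquad
\lambda_-=-\lim_{t\to\infty}\frac1t\log\sup_D\|\Phi_D(t)^{-1}\|.
$$

Both limits exist by submultiplicativity. A unit with memory of length $1/\gamma$ in every direction should satisfy $\lambda_-\ge-\gamma$.

The symmetric-skew scheme can achieve this by combining an arbitrary skew-symmetric part with a small symmetric part and a weak nonlinearity. Every gradient stable unit with such a memory has the same structure on average.

**Corollary 1.** *Suppose that the unit (1) is gradient stable and that $\lambda_-\ge-\gamma$, where $\gamma>0$. In the coordinates of Theorem 1,*

$$
\tfrac1N\|\hat A^{\rm sym}\|_*\le32\gamma,\qquad \tfrac1N\|\hat B\|_F^2=\tfrac1N\|\hat W\|_F^2\le32\gamma .
$$

*Hence, for any $\varepsilon\in(0,1)$, each of $\hat A^{\rm sym}$, $\hat B$ and $\hat W$ can be changed by a matrix of rank at most $\varepsilon N$ so that*

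$$
\|\hat A^{\rm sym}\|+\|\hat B\|\,\|\hat W\|\le64\gamma/\varepsilon .
$$

Next, we fix the nonlinear weights and ask how small the spread $\lambda_+-\lambda_-$ can be made by choosing $A$. The answer is governed by

$$
\nu=\frac1N\inf_\Lambda\|\Lambda WB\Lambda^{-1}\|_* ,
$$

where $\Lambda$ ranges over positive diagonal matrices. For $B=I$, this number lies between the mean modulus of the eigenvalues of $W$ and the mean singular value of $W$. The two coincide when $W$ is normal.

**Theorem 3.** *Fix $B$ and $W$.*

*(a) For every $A$,*

$$
\lambda_+\ge\frac{\operatorname{tr}F}N+\frac\nu{16},\qquad \lambda_-\le\frac{\operatorname{tr}F}N-\frac\nu{16}.
$$

*(b) For every $\gamma>\nu/2$, there is an $A$ for which the circle criterion holds and $-2\gamma\le\lambda_-\le\lambda_+\le0$. It can be chosen so that $F+\gamma I$ is similar to a skew-symmetric matrix.*

*In particular, $\nu/8\le\inf_A(\lambda_+-\lambda_-)\le\nu$.*

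Thus a skew-symmetric matrix with a uniform leak, certified by the circle criterion, comes within a factor of 8 of the best possible spread. Part (a) also applies at finite times. By submultiplicativity, for every $A$ and every $t\ge0$,

$$
\sup_D\|\Phi_D(t)\|\cdot\sup_D\|\Phi_D(t)^{-1}\|\ \ge\ e^{\nu t/8}.
$$

As an example, let $B=I$, $A=-\gamma I$ and $W=K-\gamma I$, where $K$ is both skew-symmetric and orthogonal. This unit meets condition (b) in Theorem 1 of Erichson et al. (2021) for every $\gamma>0$. However, $\nu\ge1$, so $\lambda_+\ge\frac1{16}-\frac32\gamma$. If $\gamma<1/24$ and $U$ has full row rank, then the worst-case gradient grows exponentially. That condition therefore does not prevent exploding gradients under time-varying inputs.

## 5 Evaluating Continuous-time Gradient Stable Units

In practice, (1) is often integrated with the forward Euler scheme. Bounded gradients for that scheme are enough for our converse.

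**Lemma 2.** *Fix $\Delta t>0$. Suppose that all finite products of matrices $I+\Delta t\,(A+BDW)$, with $D$ diagonal and $0\preceq D\preceq I$, have norm at most $L$, where $L\ge1$. Then the unit (1) is gradient stable with constant $L$.*

Theorem 1 also limits how much sequential nonlinear computation a gradient stable unit can perform. Deep state-space models stack linear recurrences and apply nonlinearities only between layers (Gu et al., 2022; Orvieto et al., 2023). Picard iteration produces such a stack. Given a matrix $K$, set $h^{(0)}\equiv0$ and

$$
\dot h^{(n+1)}=Kh^{(n+1)}+(A-K)h^{(n)}+B\tanh(Wh^{(n)}+Ux+b),\qquad h^{(n+1)}(0)=h(0). \tag{6}
$$

**Corollary 2.** *Suppose that the unit (1) is gradient stable with constant $L$. There is a matrix $K$, similar to a skew-symmetric matrix, such that for every input, every initial state, and all $n$ and $t$,*

$$
|h(t)-h^{(n)}(t)|\le2L(N+1)\,\frac{(16\,\delta t)^n}{n!}\,\sup_{s\le t}|h(s)| .
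$$

So $O(\delta t+\log(LN/\varepsilon))$ layers give relative error $\varepsilon\le1/2$. The leading term $\delta t$ is the logarithm of the volume contraction at mid-slope. Up to a constant factor and a logarithmic term, the depth needed is at most the amount that the unit forgets.

## 6 Conclusion

For units of the form (1), gradient stability implies the circle criterion up to added symmetric damping, at a cost of a factor of at most 16 in total damping. If gradients also decay slowly in all directions, the unit is nearly skew-symmetric and weakly nonlinear in all but a small fraction of directions, in suitable coordinates.

These conclusions have limits. They concern worst-case slopes, so they need not constrain a network that only sees typical or low-dimensional inputs. The added damping changes the function that the network computes. The elementwise structure is also essential: the gated unit $\dot h=x(t)Kh$, with $K$ skew-symmetric, has input-dependent orthogonal gradients and no damping. We have not optimized the constants. A version of Theorem 1 for general discrete-time units, with $-\log|\det F|$ in place of $-\operatorname{tr}F$, remains open.

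## A Proofs

### A.1 Proofs of Theorem 1 and Lemma 1

We use two classical results.

- **Prékopa (1973).** Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- **Kakutani (1941).** Let $\mathcal Q$ be a nonempty compact convex subset of a Euclidean space. If a set-valued map $\Psi$ from $\mathcal Q$ to itself has nonempty convex values and a closed graph, then $Q\in\Psi(Q)$ for some $Q$.

The first lemma supplies a test function for a single neuron.

**Lemma 3.** *Let $z\in\mathbb R^N$ have an even log-concave density with identity covariance, and let $e,w$ be unit vectors. There is a locally Lipschitz function $f$, whose gradient grows at most linearly, such that*

$$
|f(z)|\le|w\cdot z|\qquad\text{and}\qquad \mathbb E\,\partial_ef(z)\ge\tfrac18 .
$$

*Proof.* Put $y=w\cdot z$ and $u=e\cdot z$. We first recall a standard moment bound (Barlow et al., 1963). By Prékopa's theorem, the tail $p(t)=\mathbb P(|y|>t)=2\,\mathbb P(y>t)$ is log-concave on $[0,\infty)$. Since $p(0)=1$, it follows that $p(s+t)\le p(s)p(t)$. Integrating over $s,t\ge0$ gives $\frac12\mathbb Ey^2\le(\mathbb E|y|)^2$. Hence $\mathbb E|y|\ge1/\sqrt2$.

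Let $\psi$ be the odd function with $\psi'(u)=\max\{0,\frac1{\sqrt2}-\frac{|u|}4\}$. Then $|\psi|\le1$. Define

$$
f(z)=\tfrac12\big(|y|\,\psi(u)+\operatorname{sgn}(e\cdot w)\,y\big),
$$

so that $|f|\le|y|$. Almost everywhere,

$$
2\,\partial_ef=|y|\,\psi'(u)+(e\cdot w)\operatorname{sgn}(y)\,\psi(u)+|e\cdot w|\ \ge\ |y|\,\psi'(u).
$$

The Cauchy–Schwarz inequality gives $\mathbb E|yu|\le1$. Therefore

$$
2\,\mathbb E\,\partial_ef\ge\frac{\mathbb E|y|}{\sqrt2}-\frac{\mathbb E|yu|}4\ge\frac12-\frac14=\frac14. \qquad\blacksquare
$$

We will integrate by parts several times. Let $V$ be a norm, let $Q\succeq0$, and let $h$ have density $\rho\propto\exp(-V(h)-\frac12h^TQh)$. For any vector $e$ and any locally Lipschitz $f$ with polynomially bounded gradient,

$$
\mathbb E\big[(\partial_eV(h)+e^TQh)\,f(h)\big]=\mathbb E\,\partial_ef(h). \tag{7}
$$

Indeed, $f\rho$ is locally Lipschitz and decays exponentially together with its gradient, so $\int\partial_e(f\rho)=0$.

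The next lemma constructs the coordinates.

**Lemma 4.** *Let $V$ be a norm with $|h|\le V(h)\le L|h|$, let $F\in\mathbb R^{N\times N}$, and let $0\le\eta\le\frac14$. There are a positive definite matrix $T$ and a symmetric matrix $Z$, with $0\preceq Z\preceq I$, such that:*

1. *the density proportional to $\exp(-V(T^{-1}z)-\frac\eta2z^TZz)$ has identity covariance;*
2. *$\operatorname{tr}(Z\hat F)=-\operatorname{tr}(\hat F^{\rm sym})_-$, where $\hat F=TFT^{-1}$;*
3. *$\|T\|\le2L$ and $\|T^{-1}\|\le N+1$.*

*Proof.* Let $\mathcal Q$ be the set of symmetric matrices with $0\preceq Q\preceq L^2I$. For $Q\in\mathcal Q$, let $\Sigma_Q$ be the covariance of the even density proportional to $\exp(-V(h)-\frac12h^TQh)$. It is positive definite, and it is continuous in $Q$ by dominated convergence.

We first bound $\Sigma_Q$ from below. Let $e$ be a unit eigenvector of $\Sigma_Q$ with eigenvalue $s^2$, where $s>0$. Apply (7) with $f(h)=e\cdot h$. Since $|\nabla V|\le L$ almost everywhere,

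$$
1=\mathbb E[\partial_eV(h)\,(e\cdot h)]+e^TQ\Sigma_Qe\le Ls+L^2s^2 .
$$

This forces $s>1/(2L)$.

For the upper bound, apply (7) with the $j$-th coordinate vector and $f(h)=h_jV(h)$, and sum over $j$. Using $h\cdot\nabla V=V$, we get

$$
\mathbb E\big[V^2+V\,h^TQh\big]=(N+1)\,\mathbb EV\le(N+1)\,(\mathbb EV^2)^{1/2}.
$$

Hence $\operatorname{tr}\Sigma_Q\le\mathbb EV^2\le(N+1)^2$. So $T_Q=\Sigma_Q^{-1/2}$ satisfies item 3 for every $Q\in\mathcal Q$.

Now let $\mathcal Z(Q)$ be the set of minimizers of the linear function $Z\mapsto\operatorname{tr}(ZT_QFT_Q^{-1})$ over symmetric matrices with $0\preceq Z\preceq I$. The minimum value is $-\operatorname{tr}((T_QFT_Q^{-1})^{\rm sym})_-$. Define

$$
\Psi(Q)=\{\eta\,T_QZT_Q:\ Z\in\mathcal Z(Q)\}.
$$

This set is nonempty and convex. It lies in $\mathcal Q$, because $0\preceq\eta T_QZT_Q\preceq4\eta L^2I$. The graph of $\Psi$ is closed, because $T_Q$ is continuous and the minimization is over a fixed compact set.

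Kakutani's theorem gives $Q\in\mathcal Q$ and $Z\in\mathcal Z(Q)$ with $Q=\eta T_QZT_Q$. Take $T=T_Q$. The vector $z=Th$ has identity covariance, and $h^TQh=\eta\,z^TZz$. This proves item 1. Item 2 holds by the choice of $Z$. $\blacksquare$

Theorem 1 and Theorem 3(a) both follow from the next estimate.

**Proposition 2.** *Suppose that the unit (1) is gradient stable with constant $L$, and let $0\le\eta\le\frac18$. There are coordinates with $\|T\|\,\|T^{-1}\|\le2L(N+1)$ and $\|\hat B\|_F=\|\hat W\|_F$ such that*

$$
\eta\,\operatorname{tr}(\hat F^{\rm sym})_-+\big(\tfrac18-\eta\big)\operatorname{tr}R\ \le\ \delta. \tag{8}
$$

*Proof.* Define $V(h)=\sup_{D,\,t\ge0}|\Phi_D(t)h|$. This is a norm with $|h|\le V(h)\le L|h|$. Slope patterns can be concatenated, so $V(e^{s(A+BDW)}h)\le V(h)$ for every constant slope pattern $D$ and every $s\ge0$.

Take $T$ and $Z$ from Lemma 4. Choose $\Lambda$ so that $|\hat B_i|=|\hat W_i|$ for every $i$. Then

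$$
\|\hat B\|_F^2=\|\hat W\|_F^2=\sum_i|\hat B_i|\,|\hat W_i|=2\operatorname{tr}R. \tag{9}
$$

Put $\hat V(z)=V(T^{-1}z)$. Wherever $\hat V$ is differentiable, and hence almost everywhere, differentiating at $s=0$ gives

$$
\nabla\hat V(z)\cdot\hat Fz+\sum_i\big(D_{ii}-\tfrac12\big)\,(\nabla\hat V(z)\cdot\hat B_i)\,(\hat W_i\cdot z)\le0
$$

for all choices of $D_{ii}\in[0,1]$. Maximizing over these choices at each $z$, we obtain

$$
\nabla\hat V(z)\cdot\hat Fz+\frac12\sum_i|\nabla\hat V(z)\cdot\hat B_i|\;|\hat W_i\cdot z|\le0. \tag{10}
$$

We average (10) over the density in item 1 of Lemma 4. This density is even and log-concave, and it has identity covariance. Identity (7) applies to it with $\hat V$ and $\eta Z$ in place of $V$ and $Q$.

For the linear term, use (7) with the $j$-th coordinate vector and $f(z)=(\hat Fz)_j$, and sum over $j$. By item 2 of Lemma 4,

$$
\mathbb E\big[\nabla\hat V\cdot\hat Fz\big]=\operatorname{tr}\hat F-\eta\operatorname{tr}(Z\hat F)=-\delta+\eta\operatorname{tr}(\hat F^{\rm sym})_- . \tag{11}
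$$

For neuron $i$, let $e=\hat B_i/|\hat B_i|$ and $w=\hat W_i/|\hat W_i|$, and take $f$ from Lemma 3. Then

$$
\mathbb E\big[|\partial_e\hat V|\,|w\cdot z|\big]\ \ge\ \mathbb E\big[f\,\partial_e\hat V\big]=\mathbb E\,\partial_ef-\eta\,\mathbb E\big[(Ze\cdot z)f\big]\ \ge\ \tfrac18-\eta . \tag{12}
$$

The last step uses the Cauchy–Schwarz inequality, with $\mathbb E(Ze\cdot z)^2=|Ze|^2\le1$ and $\mathbb Ef^2\le1$.

Insert (11) and (12) into the average of (10), and use (9). This gives (8). $\blacksquare$

*Proof of Theorem 1.* Proposition 2 with $\eta=\frac1{16}$ gives (4). Set $S=(\hat F^{\rm sym})_++R\succeq0$. Since $\operatorname{tr}(\hat F^{\rm sym})_+=\operatorname{tr}(\hat F^{\rm sym})_--\delta$, we have $\operatorname{tr}S\le15\delta$. Replacing $\hat A$ by $\hat A-S$ replaces $\hat F$ by $\hat F-S$, and

$$
(\hat F-S)^{\rm sym}+R=-(\hat F^{\rm sym})_-\preceq0 . \qquad\blacksquare
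$$

We record one more estimate in these coordinates. We have $\hat A=\hat F-\frac12\hat B\hat W$ and $\|\hat B\hat W\|_*\le\|\hat B\|_F\|\hat W\|_F=2\operatorname{tr}R$. Since $\delta\ge0$, it follows that

$$
\|\hat A^{\rm sym}\|_*\le2\operatorname{tr}(\hat F^{\rm sym})_-+\operatorname{tr}R. \tag{13}
$$

*Proof of Lemma 1.* Let $D$ be piecewise constant with diagonal entries in $(0,1]$. Choose a piecewise constant vector $a(s)$ with $\tanh'(a_i(s))=D_{ii}(s)$, and solve $\dot h=Ah+B\tanh(a)$ from $h(0)$. If $U^\dagger$ is a right inverse of $U$, then $h$ solves (1) for the input $x(s)=U^\dagger(a(s)-Wh(s)-b)$. With this input held fixed, the gradient is $\Phi_D(t)$.

Such patterns are dense in $L^1([0,t])$ among all slope patterns. By Gronwall's inequality, $\Phi_D(t)$ depends continuously on $D$ in that norm. $\blacksquare$

### A.2 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Let $\Pi$ be the cyclic shift on $\mathbb R^N$. Put $\theta=2\pi/N$ and $c=2-2\cos\theta$, and take

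$$
A=2\Pi^T-(2+c)I,\qquad B=I,\qquad W=2(\Pi-\Pi^T).
$$

Then $A+DW=2\big(D\Pi+(I-D)\Pi^T\big)-(2+c)I$. The matrix $D\Pi+(I-D)\Pi^T$ is row-stochastic. By Gronwall's inequality, $\Phi_D(t)$ has norm at most $e^{-ct}$ as an operator on $\ell_\infty$. So the unit is gradient stable.

Suppose that $\hat F^{\rm sym}+rR\preceq0$ with $r\ge0$. For every complex vector $z$,

$$
\operatorname{Re}z^*\big(\hat F-\tfrac{ir}2\hat B\hat W\big)z\le z^*(\hat F^{\rm sym}+rR)z\le0 .
$$

Hence all eigenvalues of $F-\frac{ir}2W$ have nonpositive real part. Here $F=\Pi+\Pi^T-(2+c)I$. An eigenvector of $\Pi$ with eigenvalue $e^{i\theta}$ is therefore an eigenvector of $F-\frac{ir}2W$ with eigenvalue $-2c+2r\sin\theta$. Thus $r\le c/\sin\theta=2\tan(\pi/N)$. $\blacksquare$

*Proof of Theorem 2.* Use the coordinates of Theorem 1, so that $G_\Lambda(s)=\hat W(sI-\hat A)^{-1}\hat B$. Consider the Hamiltonian matrix

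$$
H=\begin{pmatrix}\hat A&-\hat B\hat B^T\\-\hat W^T\hat W&-\hat A^T\end{pmatrix}.
$$

Take a Schur complement and use $i\omega I+\hat A^T=-(i\omega I-\hat A)^*$. For all but finitely many $\omega$, this gives

$$
\det\big(I+G_\Lambda(i\omega)^*G_\Lambda(i\omega)\big)=\frac{|\det(i\omega I-H)|}{|\det(i\omega I-\hat A)|^2}.
$$

For every $\mu\in\mathbb C$, we have the elementary limit

$$
\lim_{\Omega\to\infty}\int_{-\Omega}^{\Omega}\log\frac{|i\omega-\mu|}{|\omega|}\,d\omega=\pi|\operatorname{Re}\mu| .
$$

Factor both determinants over their eigenvalues $\mu_k$. The integrand in (5) is nonnegative, so the left side of (5) equals

$$
\frac12\sum_k|\operatorname{Re}\mu_k(H)|-\sum_k|\operatorname{Re}\mu_k(\hat A)| .
$$

In a unitary basis that triangularizes $H$, the numbers $\operatorname{Re}\mu_k(H)$ are the diagonal entries of $H^{\rm sym}$. Their absolute values therefore sum to at most $\|H^{\rm sym}\|_*$.

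The diagonal blocks of $H^{\rm sym}$ are $\pm\hat A^{\rm sym}$, and both off-diagonal blocks equal $-2R$. By (13) and (4), the left side of (5) is at most

$$
\|\hat A^{\rm sym}\|_*+2\operatorname{tr}R\le2\operatorname{tr}(\hat F^{\rm sym})_-+3\operatorname{tr}R\le48\,\delta. \qquad\blacksquare
$$

### A.3 Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* For $D\equiv\frac12I$, we have $\det\Phi_D(t)=e^{-\delta t}$. Thus $\|\Phi_D(t)^{-1}\|\ge e^{\delta t/N}$, and so $\delta\le-N\lambda_-\le N\gamma$. The first claims now follow from (4), (9) and (13).

These bounds imply that at most $\varepsilon N$ eigenvalues of $\hat A^{\rm sym}$ exceed $32\gamma/\varepsilon$ in absolute value. The same holds for the squared singular values of $\hat B$ and of $\hat W$. Setting these values to zero proves the last claim. $\blacksquare$

For Theorem 3, we use two symmetries. Replacing $A$ by $A-\lambda I$ lowers both $\lambda_+$ and $\lambda_-$ by $\lambda$. Also, $\Phi_D(t)^{-1}$ is the solution of (2) at time $t$ for the *reversed unit* $(-A,-B,W)$ and the pattern $s\mapsto D(t-s)$. The reversed unit therefore has top rate $-\lambda_-$. Its mid-slope Jacobian is $-F$, and it has the same $\nu$ and $R$.

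*Proof of Theorem 3(a).* Let $\lambda>\lambda_+$. The unit with linear term $A-\lambda I$ is gradient stable, and its total damping is $N\lambda-\operatorname{tr}F$. Proposition 2 with $\eta=0$, together with (9), gives

$$
N\nu\le\|\hat W\hat B\|_*\le\|\hat W\|_F\|\hat B\|_F=2\operatorname{tr}R\le16\,(N\lambda-\operatorname{tr}F).
$$

Letting $\lambda$ decrease to $\lambda_+$ proves the first inequality. The second is the first one applied to the reversed unit. $\blacksquare$

*Proof of Theorem 3(b).* We first find coordinates with $\operatorname{tr}R<N\gamma$. Choose $\Lambda$ with $\|\Lambda WB\Lambda^{-1}\|_*<2N\gamma$. For $\varepsilon>0$, put

$$
X=B\Lambda^{-2}B^T+\varepsilon I,\qquad Y=W^T\Lambda^2W+\varepsilon I,\qquad C=(X^{1/2}YX^{1/2})^{1/2}.
$$

Choose $T$ with $T^TT=X^{-1/2}CX^{-1/2}$. Then

$$
\|\hat B\|_F^2\le\operatorname{tr}(T^TTX)=\operatorname{tr}C,\qquad \|\hat W\|_F^2\le\operatorname{tr}\big((T^TT)^{-1}Y\big)=\operatorname{tr}C .
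$$

At $\varepsilon=0$, the nonzero eigenvalues of $C^2$ are the nonzero squared singular values of $\Lambda WB\Lambda^{-1}$. Hence $\operatorname{tr}C\to\|\Lambda WB\Lambda^{-1}\|_*$ as $\varepsilon\to0$. For small $\varepsilon$, we get $a:=\operatorname{tr}R/N<\gamma$.

Every real symmetric matrix is orthogonally similar to one with constant diagonal. After multiplying $T$ on the left by an orthogonal matrix, we may therefore assume that $R-aI$ has zero diagonal.

Let $K$ be block diagonal with blocks $\begin{pmatrix}0&j\\-j&0\end{pmatrix}$ for $j=1,\dots,\lfloor N/2\rfloor$, and with one extra zero entry if $N$ is odd. The map $E\mapsto EK-KE$ is skew-adjoint on the space of symmetric matrices, so its range is the orthogonal complement of its kernel.

A symmetric matrix in the kernel commutes with $K^2$, so it is block diagonal. Each $2\times2$ block commutes with a quarter turn, so it is scalar. The kernel thus consists of diagonal matrices, and $R-aI$ is orthogonal to it. Hence there is a symmetric $E$ with

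$$
\tfrac12(EK-KE)=aI-R .
$$

For large $\Omega$, the matrices $P_\pm=I\pm E/\Omega$ are positive definite, and $(P_\pm(\pm\Omega K))^{\rm sym}=aI-R$. Consider a unit with $\hat F=\pm\Omega K-\gamma I$, and change $T$ to $P_\pm^{1/2}T$. The left side of (3) becomes

$$
P_\pm^{-1/2}(aI-R)P_\pm^{-1/2}-\gamma I+\tfrac14\big(P_\pm^{1/2}\hat B\hat B^TP_\pm^{1/2}+P_\pm^{-1/2}\hat W^T\hat WP_\pm^{-1/2}\big).
$$

As $\Omega\to\infty$, this tends to $(a-\gamma)I\prec0$. Fix $\Omega$ so large that it is negative definite for both signs, and set

$$
A=T^{-1}(\Omega K-\gamma I)T-\tfrac12BW .
$$

The plus sign shows that this unit satisfies the circle criterion, so $\lambda_+\le0$. The minus sign shows that the reversed unit, shifted by $-2\gamma I$, satisfies it too. Hence $-\lambda_--2\gamma\le0$. $\blacksquare$

### A.4 Proofs of Lemma 2 and Corollary 2

*Proof of Lemma 2.* Let $V(h)$ be the supremum of $|Ph|$ over all the products $P$ in the statement, including the empty product. Then $V$ is a norm with $|h|\le V(h)\le L|h|$. For each $M=A+BDW$, the matrix $I+\Delta t\,M$ is nonexpansive for $V$. Expanding

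$$
e^{tM}=e^{-t/\Delta t}\exp\big(\tfrac t{\Delta t}(I+\Delta t\,M)\big)
$$

as a power series shows that $e^{tM}$ is nonexpansive as well. Thus $\|\Phi_D(t)\|\le L$ for piecewise constant slope patterns. The general case follows by density, as in the proof of Lemma 1. $\blacksquare$

*Proof of Corollary 2.* Use the coordinates of Theorem 1, and set $K=T^{-1}(\hat F-\hat F^{\rm sym})T$. In these coordinates, the map $h\mapsto(A-K)h+B\tanh(Wh+Ux+b)$ has Jacobian $\hat F^{\rm sym}+\hat B(D-\frac12I)\hat W$.

Since $\delta\ge0$, we have $\|\hat F^{\rm sym}\|\le\operatorname{tr}(\hat F^{\rm sym})_-$. By (9), we also have $\frac12\|\hat B\|\,\|\hat W\|\le\operatorname{tr}R$. So, by (4), this map is $16\delta$-Lipschitz for the norm $|Th|$.

The flow $e^{tK}$ preserves that norm. Put $e_n(t)=|T(h(t)-h^{(n)}(t))|$. Subtracting (6) from (1) and applying variation of constants gives

$$
e_{n+1}(t)\le16\,\delta\int_0^te_n(s)\,ds .
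$$

Since $e_0(s)\le\|T\|\,|h(s)|$, induction yields

$$
e_n(t)\le\|T\|\,\frac{(16\delta t)^n}{n!}\,\sup_{s\le t}|h(s)| .
$$

The bound $\|T\|\,\|T^{-1}\|\le2L(N+1)$ completes the proof. $\blacksquare$
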